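# Exact minimax rates for sparse additive regression: the cost of subset selection depends on smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a sum of $s$ univariate functions of $p$ independent covariates from $n$ observations with Gaussian noise of variance $\sigma^2$. Raskutti, Wainwright and Yu bounded the minimax risk from below by the maximum of an estimation term and a subset selection term $\sigma^2 s\log(p/s)/n$, the latter being the same for all classes of component functions. We prove a stronger lower bound, valid for any class and any covariate distribution, in which the Kullback–Leibler cost of an observation is truncated at a logarithmic level. For components with $m$ derivatives in $L^q[0,1]$, it produces a second selection term,
$$
s\Big\{\frac1n\Big(1+\frac{L}{\log (n/(sL))}\Big)\Big\}^{2m+1-2/q},\qquad L=\log(ep/s),
$$
which depends on smoothness and not on the noise. This term can exceed the classical bound by a power of $n$, at constant noise when $m<1/q$ and at low noise for the usual Sobolev classes. A matching upper bound, including the logarithm in the denominator, gives the minimax rate for every Besov class with $q\ge1$ that is compact in $L^2$.

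## 1 Introduction

When the number $p$ of covariates exceeds the sample size $n$, a regression function can be estimated only under structural assumptions. For linear regression, the usual assumption is that at most $s$ coefficients are non-zero. Its non-parametric counterpart is the *sparse additive model*
$$
f^*(x_1,\dots,x_p)=\sum_{j\in S}h_j^*(x_j),\qquad |S|\le s,\tag{1}
$$
where $S$ is unknown and each $h_j^*$ belongs to a univariate class $\mathcal H$.

For independent covariates and a general class $\mathcal H$, Raskutti, Wainwright and Yu [19] showed that the minimax squared $L^2$ risk is at least of order
$$
\max\Big\{\frac{\sigma^2s\log(p/s)}{n},\ s\,\epsilon_n^2(\mathcal H)\Big\},\tag{2}
$$
where $\epsilon_n^2(\mathcal H)$ is the univariate rate given by metric entropy. Later work supplied upper bounds of this form. Koltchinskii and Yuan [14] and Raskutti et al. [20] treat bounded kernel classes, and Tan and Zhang [21] treat Sobolev and bounded variation classes. Analogous two-term rates are known for components of several variables [6, 24] and for weak sparsity [25]. Ferrere et al. [9] study additive models under unknown dependent designs. These results concern bounded components at a fixed noise level, or the white noise model. They suggest that not knowing $S$ costs $\sigma^2s\log(p/s)/n$ whatever the class.

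We show that this is false in general, already in the model of [19], and we identify the missing term. A component may put its energy on a short interval that contains few design points. However tall this spike is, each of those points gives only a logarithmic amount of information about which coordinate carries it. Theorem 1 turns this observation into a lower bound that implies (2) up to constants and can be polynomially larger. Theorem 2 gives the resulting minimax rate on the Besov scale, with matching upper and lower bounds.

Two other lines of work are close to ours. Wang, Wainwright and Ramchandran [22] used the entropy of a single response to bound support recovery in linear regression with sparse measurement matrices. We use the same device, which also underlies the counting bound in group testing [1]. For a single function, noise-free rates are known from randomized approximation [13], and DeVore et al. [7] determined the dependence on $\sigma$ for continuous Besov classes with chosen design points. There is no subset to select in those two papers. What is new here is the smoothness-dependent selection term and an estimator that attains it.

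Section 2 sets up the problem, and Section 3 states the results and their consequences. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Background and problem formulation

We observe
$$
y^{(i)}=f^*(X^{(i)})+w^{(i)},\qquad i=1,\dots,n,\tag{3}
$$
where the entries $X_j^{(i)}$ are i.i.d. from $\mathbb P$. The $w^{(i)}\sim N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of the covariates. Let $\mathcal H$ be a convex symmetric set of mean-zero functions in $L^2(\mathbb P)$; it plays the role of the unit ball in [19]. For $1\le s\le p$, let $\mathcal F_0(s)$ be the set of functions (1) with all $h_j^*\in\mathcal H$. We study
$$
\mathfrak M:=\inf_{\hat f}\sup_{f^*\in\mathcal F_0(s)}\mathbb E\|\hat f-f^*\|^2,\qquad\text{and write}\qquad L:=\log(ep/s).
$$

### 2.1 Norms and information

The unadorned norm $\|\cdot\|$ is the $L^2$ norm under $\mathbb P$ or its $p$-fold product, or the Euclidean norm of a vector. Mean-zero functions of different coordinates are orthogonal, so $\|\sum_jh_j\|^2=\sum_j\|h_j\|^2$.

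We write $I(\cdot\,;\cdot)$ for mutual information in nats. If $U$ is independent of $w\sim N(0,\sigma^2)$, then
$$
I(U;U+w)\le\tfrac12\log(1+\mathbb EU^2/\sigma^2).\tag{4}
$$

### 2.2 Smoothness classes

Theorem 1 needs no further assumption. For explicit rates, fix $m>0$ and $1\le q\le\infty$ such that
$$
\mu:=m+\tfrac12-\tfrac1q>0 .
$$
This is the condition for compactness in $L^2$. Let $\bar m=\lfloor m\rfloor+1$, and let $\omega(h,u)_q$ be the $L^q[0,1]$ modulus of smoothness of order $\bar m$. The norm of the Besov space $B^m_{q,r}$ is $\|h\|_{L^q}+\|(2^{lm}\omega(h,2^{-l})_q)_{l\ge0}\|_{\ell_r}$.

**Assumption 1.** The distribution $\mathbb P$ is uniform on $[0,1]$. The set $\mathcal H$ is closed in $L^2$, is bounded in $B^m_{q,\infty}$, and contains every mean-zero function of sufficiently small $B^m_{q,1}$ norm.

Examples are the mean-zero functions in:

(i) Sobolev balls of any order $m>0$, with $q=2$ and $\mu=m$;

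(ii) Hölder and Lipschitz balls, with $q=\infty$, and bounded variation balls, with $m=q=1$;

(iii) balls of $B^m_{q,r}$ for any $1\le r\le\infty$.

When $m<1/q$, or equivalently $\mu<1/2$, the class is not uniformly bounded.

Under Assumption 1, the letters $c,C$ denote positive constants that depend only on $(m,q,\mathcal H)$ unless stated otherwise. We use three standard facts.

*Wavelets* ([5], [11, Section 4.3]). There is an orthonormal basis $\{\psi_\lambda:\lambda\in\mathcal J_l,\ l\ge0\}$ of $L^2[0,1]$ with $|\mathcal J_l|\le C2^l$ and $\sum_{\lambda\in\mathcal J_l}\psi_\lambda^2\le C2^l$. For $h\in\mathcal H$, the vector $\theta_l$ of level-$l$ coefficients and the level-$l$ projection $\Pi_lh$ satisfy
$$
\|\theta_l\|_{\ell_q}\le C2^{-l\mu},\qquad \|\Pi_lh\|_{L^q}\le C2^{-lm}.\tag{5}
$$

*Metric entropy* [8]. For $\epsilon\le1$, the class $\mathcal H$ has an $\epsilon$-covering in $L^2$, by its own elements, of log-cardinality at most $C\epsilon^{-1/m}$. This order is exact as $\epsilon\to0$.

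*Bumps.* Fix a smooth $\phi$ with compact support in $(0,1)$, with $\int\phi=0$ and $\|\phi\|=1$. There is $c_0>0$ such that
$$
h_t(x):=c_0t^{m-1/q}\phi(x/t)\in\mathcal H,\qquad \|h_t\|=c_0t^\mu\qquad(0<t\le1),\tag{6}
$$
$$
\sum_{k=1}^K\theta_k\sqrt K\phi(Kx-k+1)\in\mathcal H\qquad\text{if }\max_k|\theta_k|\le c_0K^{-m-1/2}.\tag{7}
$$
Indeed, the moduli of these functions are at most $Cc_0t^m\min(1,u/t)^{\bar m}$, with $t=1/K$ in (7). If $m<1/q$, then (6) also holds with the Haar function $1_{[0,1/2)}-1_{[1/2,1)}$ in place of $\phi$, since the same bound holds with exponent $1/q>m$.

## 3 Main results and some consequences

We begin with the lower bound for general $\mathcal H$ and $\mathbb P$.

**Theorem 1.** *Let $G\subset\mathcal H$ be finite, with $0<\epsilon\le\|h\|\le b$ for $h\in G$ and $\|h-h'\|\ge\epsilon$ for distinct $h,h'\in G$. Suppose that $Q:=|G|\lfloor p/s\rfloor\ge2$. Then*
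$$
\mathfrak M\ge s\epsilon^2/40
$$
*under either of the following conditions.*

*(a) With $\Lambda:=\log\big(en(1+b^2/\sigma^2)\big)$ and $X\sim\mathbb P$, every $h\in G$ satisfies*
$$
n\,\mathbb E\min\Big\{\frac{h^2(X)}{\sigma^2},\,\Lambda\Big\}\le\frac{\log Q}{40}.\tag{8}
$$

*(b) For some $a>0$ and $0<t\le1/(2s)$, every $h\in G$ takes values in $\{-a,0,a\}$ and has $\mathbb P(h\ne0)\le t$, and $nt\big(3+\log\frac1{st}\big)\le\frac13\log Q$.*

For $G=\{h,-h\}$ we have $Q\ge\max(2,p/s)$, and hence $\log Q\ge L/3$. This gives the improved subset selection term.

**Corollary 1.** *For every $\mathcal H$ and $\mathbb P$,*
$$
\mathfrak M\ge\frac s{40}\sup\Big\{\|h\|^2:\ h\in\mathcal H,\ \ \mathbb E\min\Big\{\frac{h^2(X)}{\sigma^2},\,\log\Big(en\Big(1+\frac{\|h\|^2}{\sigma^2}\Big)\Big)\Big\}\le\frac{L}{120\,n}\Big\}.
$$

To state the exact rate, define for $n>sL$
$$
\delta_n:=\frac1n\Big(1+\frac{L}{\log(n/(sL))}\Big),\qquad
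r_n:=\frac{\sigma^2L}{n}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2m}{2m+1}}+\Big(\frac sn\Big)^{2m}+\delta_n^{2\mu}.\tag{9}
$$

**Theorem 2.** *Let Assumption 1 hold and fix $\kappa\in(0,1)$. There are positive constants $c,C,C_0$, depending only on $(m,q,\mathcal H,\kappa)$, such that*
$$
c\,s\min(1,r_n)\le\mathfrak M\le C\,s\min(1,r_n)
$$
*whenever $n\ge C_0sL$ and at least one of the following holds:*
$$
\text{(i) } m<1/q;\qquad\text{(ii) }\sigma\ge\kappa;\qquad\text{(iii) }L\le(n/s)^{1-\kappa}.
$$

The noise level is arbitrary in cases (i) and (iii), and the class is arbitrary in cases (ii) and (iii). The first two terms of $r_n$ correspond to (2). The third is a dimension count, since $n$ observations are shared among $s$ components. The fourth is the new selection term.

### 3.1 Some consequences

*Comparison to the classical bound:* Dropping $\Lambda$ from (8) leaves the usual Kullback–Leibler condition. Corollary 1 therefore gives the first term of (2) whenever $\mathcal H$ contains a function of the required norm, as is also needed in [19].

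For the second term, the entropy condition of [19] says that the packing numbers satisfy $N(\alpha\epsilon)\ge N(\epsilon)^{1+c}$ for some $\alpha<1$, some $c>0$ and all small $\epsilon$. As in [23], some $\epsilon$-ball centered in $\mathcal H$ then contains $N(\epsilon)^c$ points of an $\alpha\epsilon$-packing. Subtract the center, divide by two, and discard the at most one point of norm below $\alpha\epsilon/4$. The resulting set $G$ satisfies (8) when $\epsilon$ is a small multiple of $\epsilon_n(\mathcal H)$. Thus Theorem 1 implies (2) up to constants.

*Rough classes at constant noise:* If $m<1/q$, then $2\mu<1$, and $\delta_n^{2\mu}\ge cL/n$ throughout the range of Theorem 2. So the classical selection term is always absorbed by the new one.

**Corollary 2.** *Let Assumption 1 hold with $m<1/q$. Fix $\sigma$ and $\kappa$, and suppose that $sL\le n^{1-\kappa}$. Then, for large $n$,*
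$$
\mathfrak M\asymp s\Big[n^{-\frac{2m}{2m+1}}+\Big(\frac sn\Big)^{2m}+\Big(\frac{\log(np)}{n\log n}\Big)^{2m+1-2/q}\Big].
$$

For instance, take $q=1$ and $m=3/4$, a class to which Corollary 1 of [19] applies. Let $L\asymp\sqrt n$ and $s\asymp n^{1/3}$. The bound (2) is of order $n^{-1/6}$ and tends to zero. The minimax risk is of order $n^{1/12}/\sqrt{\log n}$ and diverges.

*Sobolev classes at low noise:* Take $q=2$, any $m>0$, $s=1$, $L\asymp\sqrt n$ and $\sigma\le n^{-m}$. The bound (2) is $O(n^{-2m})$, and so is the risk when the active coordinate is known. When it is unknown, the minimax risk is of order $n^{-m}(\log n)^{-2m}$. Selection therefore has a polynomial cost that persists as $\sigma\to0$.

*When the classical bound is tight:* If $m\ge1/q$ and $\sigma$ is fixed, then $\delta_n^{2\mu}\le2L/n$. Moreover, $(s/n)^{2m}$ dominates the second term of $r_n$ only when $s\gtrsim n^{2m/(2m+1)}$, where the risk is bounded away from zero. So for these classes Theorem 2 gives the known two-term rate whenever consistent estimation is possible.

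## 4 Proofs

Section 4.1 proves Theorem 1, and Section 4.2 derives the lower bound in Theorem 2. For the upper bound, Section 4.3 constructs an estimator and a test for one component, treating the errors in the other components as noise. Section 4.4 combines them into a step that contracts the total error, and iterates this step on samples of doubling size.

### 4.1 The complexity of subset selection

Choose $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Independently for each block $k$, draw a label $V_k=(J_k,g_k)$, with $J_k$ uniform on the block and $g_k$ independent and uniform on $G$. Let the regression function be $f_V(x)=\sum_kg_k(x_{J_k})$. Unconditionally, $U:=f_V(X^{(1)})$ is a sum of $s$ i.i.d. variables $U_k=g_k(X^{(1)}_{J_k})$.

**Lemma 1.** *Under condition (a) or (b) of Theorem 1, every decoder of $(V_1,\dots,V_s)$ gets an expected fraction of at least $1/10$ of the labels wrong.*

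*Proof.* We first show that
$$
n\,I(U;U+w)\le\tfrac s3\log Q.\tag{10}
$$

Assume (a). The chain rule and data processing give
$$
I(U;U+w)=\sum_kI(U_k;U_k+\dots+U_s+w)\le s\,I(U_1;U_1+w).
$$
Let $A=\{U_1^2>\sigma^2\Lambda\}$ have probability $\delta$. The entropy of $1_A$ is at most $\delta\log(e/\delta)$. Conditioning on $1_A$ and using (4) gives
$$
I(U_1;U_1+w)\le\frac{\mathbb E[U_1^21_{A^c}]}{2\sigma^2}+\Gamma(\delta),\qquad
\Gamma(\delta):=\delta\log\frac e\delta+\frac\delta2\log\Big(1+\frac{b^2}{\sigma^2\delta}\Big),
$$
with $\Gamma(0)=0$. On $(0,1]$, the function $\Gamma$ increases and $\Gamma(\delta)/\delta$ decreases. At $\delta_0=1/(400n\Lambda)$,
$$
\Gamma(\delta_0)/\delta_0\le1+\tfrac32\log(400n\Lambda)+\tfrac12\log(1+b^2/\sigma^2)\le3\Lambda+7\le10\Lambda .
$$
Hence $\Gamma(\delta)\le10\Lambda(\delta+\delta_0)$, and
$$
nI(U_1;U_1+w)\le10n\,\mathbb E\min\{U_1^2/\sigma^2,\Lambda\}+\tfrac1{40}\le\tfrac14\log Q+\tfrac1{40}\le\tfrac13\log Q .
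$$

Assume (b). Then $U/a$ is an integer and $\mathbb E|U/a|\le z:=st\le1/2$. Its entropy is at most its cross-entropy with the distribution $k\mapsto z^{|k|}(1-z)/(1+z)$ on $\mathbb Z$. Thus
$$
I(U;U+w)\le z\log\frac1z+\log\frac{1+z}{1-z}\le z\Big(3+\log\frac1z\Big),
$$
which again gives (10).

Now let $(X,y)$ denote all the data, and let $\mathsf h$ denote differential entropy. The labels are independent of each other and of $X$, so
$$
\sum_kI(V_k;X,y)\le I(V;y\mid X)\le\sum_i\big[\mathsf h(y^{(i)})-\mathsf h(w^{(i)})\big]=nI(U;U+w).
$$
Let $\bar e$ be the expected fraction of errors, and let $H_2$ be the binary entropy. Apply Fano's inequality in each block, and use (10) and concavity. This gives $\frac23\log Q\le H_2(\bar e)+\bar e\log Q$. Since $H_2(1/10)<\frac12\log2\le\frac12\log Q$, we must have $\bar e\ge1/10$. ∎

*Proof of Theorem 1.* Given $\hat f$, project it onto the mean-zero additive functions of block $k$. Decode $V_k$ as the label whose function is nearest to this projection. The $Q$ candidate functions are $\epsilon$-separated, so a wrong label costs at least $\epsilon^2/4$ in squared error. The blocks are orthogonal, so by Lemma 1 the Bayes risk is at least $(s/10)(\epsilon^2/4)$. ∎

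### 4.2 The lower bound in Theorem 2

It suffices to treat the terms of $r_n$ separately. Put $\ell=\log(n/(sL))$. Taking $C_0\ge e^2$, we have $\ell\ge2$ and $\delta_n\le2L/n\le1/s$.

**The first three terms.** Corollary 1, applied to a multiple of $\phi$, gives $\mathfrak M\ge cs\min(1,\sigma^2L/n)$.

Next, put functions of the form (7) on $s$ fixed coordinates. This gives a linear model $y=\Phi\theta+w$ with $sK$ orthonormal features and $\theta\in[-\tau,\tau]^{sK}$, where $\tau=c_0K^{-m-1/2}$. Give the entries of $\theta$ independent priors with density $\tau^{-1}\cos^2(\pi\theta/(2\tau))$, whose Fisher information is $\pi^2/\tau^2$. The van Trees inequality [10], applied conditionally on the design, gives
$$
\mathfrak M\ge\mathbb E\operatorname{tr}\Big(\frac{\Phi^T\Phi}{\sigma^2}+\frac{\pi^2}{\tau^2}I\Big)^{-1}\ge\max\Big\{\frac{sK}{n/\sigma^2+\pi^2/\tau^2},\ \frac{(sK-n)\tau^2}{\pi^2}\Big\}.
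$$
The first bound uses Jensen's inequality and $\mathbb E\Phi^T\Phi=nI$. The second uses $\operatorname{rank}\Phi\le n$. The choice $K=\lceil(n/\sigma^2)^{1/(2m+1)}\rceil$ yields $cs\min\{1,(\sigma^2/n)^{2m/(2m+1)}\}$, and $K=\lceil2n/s\rceil$ yields $cs(s/n)^{2m}$.

**The term $n^{-2\mu}$.** Put $\pm h_t$, with $t=1/(2n)$ and independent random signs, on $s$ fixed coordinates. For each of them, with probability at least $1/2$ no design point falls in $[0,t]$. Its sign is then independent of the data. Hence $\mathfrak M\ge s\|h_t\|^2/2\ge csn^{-2\mu}$.

It remains to account for $(L/(n\ell))^{2\mu}$.

**Case (i).** Let $G=\{\pm h_t\}$, using the Haar function in (6), with $t=c'L/(n\ell)$. Then $st=c'e^{-\ell}/\ell$. For small $c'$,
$$
nt\Big(3+\log\frac1{st}\Big)\le c'\Big(5+\log\frac1{c'}\Big)L\le\frac L9\le\frac{\log Q}3 .
$$
Theorem 1(b) gives $\mathfrak M\ge cs(L/(n\ell))^{2\mu}$.

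**Case (ii).** By case (i), we may assume $\mu\ge1/2$. Then $\delta_n^{2\mu}\le2L/n\le2\kappa^{-2}\sigma^2L/n$, so this term is already covered.

**Case (iii).** We show that, for every $\sigma>0$,
$$
\mathfrak M\ge cs\Big(\frac{L}{n\log(en)}\Big)^{2\mu}.\tag{11}
$$
The difficulty is that $\Lambda$ grows as $\sigma\to0$. We remove it by letting the regression function supply noise of its own.

Let $t=c'L/(n\log(en))$, $G=\{\pm h_t/2\}$ and $\epsilon=\|h_t\|/2$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\chi^2(x-k)=1$. Let $B=320n^2$ and $\tau=c''\epsilon B^{-\bar m-1}$. With independent standard normal variables $\gamma_k$, define
$$
\xi_0(x)=\tau\sum_{k=0}^B\gamma_k\chi(Bx-k),\qquad \xi(x)=\frac{\xi_0(x)-\xi_0(1-x)}{\sqrt2}.
$$
Then $\int_0^1\xi=0$. The event $\{\max_k|\gamma_k|\le B\}$ fails with probability at most $(B+1)/B^2\le1/40$. On this event, $\xi$ and its first $\bar m$ derivatives are bounded by $Cc''\epsilon$. So for a small constant $c''$, we have $\xi\in\frac12\mathcal H$ and $\|\xi\|\le\epsilon/4$. Take the regression function to be $f_V(x)+\xi(x_{J_1})$ on this event, and $f_V$ otherwise. By convexity it lies in $\mathcal F_0(s)$.

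The $2n$ points $X^{(i)}_{J_1}$ and $1-X^{(i)}_{J_1}$ are pairwise at least $2/B$ apart, except with probability at most $8n^2/B=1/40$. Given $(V,X)$ with this separation, the values $\xi(X^{(i)}_{J_1})$ are i.i.d. $N(0,\tau^2)$. So the law of $(V,X,y)$ is within total variation $1/20$ of its law in Section 4.1 with noise variance $\sigma^2+\tau^2$.

In the latter model, $\Lambda\le\log(en(1+\epsilon^2/\tau^2))\le C\log(en)$, with $C$ independent of $c'$. For small $c'$, the left side of (8) is therefore at most $nt\Lambda\le L/120$. By Lemma 1 and the total variation bound, the nearest-point decoder gets an expected fraction of at least $1/20$ of the labels wrong in the actual model. Each error costs at least $(\epsilon/2-\epsilon/4)^2$. This proves (11).

If $s\ge(n/s)^{m/\mu}$, then $\delta_n^{2\mu}\le s^{-2\mu}\le(s/n)^{2m}$, which is already covered. Otherwise, condition (iii) gives $\log(en)\le C\log(n/s)\le C\ell/\kappa$, and (11) is the required bound. ∎

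### 4.3 Estimating and testing one component

We first show that a function in $\mathcal H$ can concentrate on a small set only if its norm is small.

**Lemma 2.** *If $g\in\mathcal H$, $\delta>0$ and $\mathbb P(A)\le\delta$, then $\|g1_A\|^2\le\frac14\|g\|^2+C\delta^{2\mu}$.*

*Proof.* Let $J\ge0$ be the smallest integer with $2^J\delta>c_1$, and let $g_0=\sum_{l<J}\Pi_lg$. By Cauchy–Schwarz, $\|g_0\|_\infty^2\le C2^J\|g\|^2$. Either $J=0$ and $g_0=0$, or $2^J\delta\le2c_1$. In both cases $\|g_01_A\|^2\le\|g\|^2/8$ if $c_1$ is small.

By (5), $\|1_A\Pi_lg\|\le C2^{-l\mu}$ when $q\le2$. By (5) and Hölder's inequality, $\|1_A\Pi_lg\|\le C\delta^{1/2-1/q}2^{-lm}$ when $q>2$. Summing over $l\ge J$ gives $\|(g-g_0)1_A\|\le C\delta^\mu$. The claim follows from $(a+b)^2\le2a^2+2b^2$. ∎

The next estimator combines medians of means [18] with the level-by-level compression of Birgé and Massart [2]. It does not use the noise variance, which will be random and unknown when we apply it. Put $\beta=\min(m,\mu)$.

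**Lemma 3.** *Let $\tilde h\in\mathcal H$ be known and $h\in\mathcal H$ unknown, and put $d=h-\tilde h$. Suppose we observe $n\ge C$ i.i.d. copies of $(X,Z)$, where $X\sim\mathbb P$ and $Z=d(X)+\xi$. Here $\xi$ is independent of $X$, with mean zero and variance at most $v$. For any powers of two $1\le K\le B$, there is an estimator $g\in\mathcal H$, not depending on $v$, with*
$$
\mathbb E\|g-h\|^2\le C\Big(K^{-2m}+\frac{Kv}n+B^{-2\beta}+\frac Bn\|d\|^2\Big).
$$

*Proof.* We may take $v>0$. Let $\bar q=\min(q,2)$ and $\gamma=1/\bar q-1/2\in[0,\frac12]$, so that $\beta+\gamma=m$. By (5) and Hölder's inequality, the coefficients of $h$ satisfy $\|\theta_l\|_{\ell_{\bar q}}\le C2^{-l\beta}$.

Fix an integer $k\ge2$ with $(1+\beta)/k\le\beta/2$, and form $2k+1$ disjoint groups of $\lfloor n/(2k+1)\rfloor$ observations. Let $\hat\theta_\lambda$ be $\langle\tilde h,\psi_\lambda\rangle$ plus the median of the group averages of $Z\psi_\lambda(X)$. Each average has mean $\langle d,\psi_\lambda\rangle$ and variance at most
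$$
v_\lambda:=\frac{4k+2}{n}\Big(v+\int d^2\psi_\lambda^2\Big).
$$
Write $e_\lambda=\hat\theta_\lambda-\theta_\lambda$ and $T_\lambda=e_\lambda^2/v_\lambda$. The median deviates only if $k+1$ of the averages do, so Chebyshev's inequality gives $\Pr(T_\lambda>u)\le2^{2k+1}u^{-k-1}$. Hence $\mathbb ET_\lambda^k\le C$.

At levels with $2^l\le K$, keep all the $\hat\theta_\lambda$. At a level with $2^l=2^iK\le B$ and $i\ge1$, keep the $\nu_i=\lfloor K2^{-\beta i}\rfloor$ largest in absolute value. Set all other coefficients to zero. Let $g$ be the projection of the result onto $\mathcal H$; this does not increase the error.

Levels with $2^l\le K$ contribute at most $CK(v+\|d\|^2)/n$ to the risk. Levels with $2^l>B$ contribute at most $CB^{-2\beta}$.

At an intermediate level, let $I$ and $\hat I$ index the $\nu_i$ largest true and estimated coefficients. Since $\|\hat\theta_{I\setminus\hat I}\|\le\|\hat\theta_{\hat I\setminus I}\|$,
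$$
\|\theta_{I\setminus\hat I}\|\le\|\theta_{I^c}\|+\|e_{\hat I}\|+\|e_I\|.
$$
So the squared error at this level is at most $C(\|\theta_{I^c}\|^2+\max_{|I'|\le\nu_i}\|e_{I'}\|^2)$. Every entry outside $I$ has absolute value at most $(\nu_i+1)^{-1/\bar q}\|\theta_l\|_{\ell_{\bar q}}$. Therefore
$$
\|\theta_{I^c}\|\le(\nu_i+1)^{-\gamma}\|\theta_l\|_{\ell_{\bar q}}\le CK^{-m}2^{-\beta i/2}.
$$
By Hölder's and Jensen's inequalities,
$$
\mathbb E\max_{|I'|\le\nu_i}\sum_{\lambda\in I'}T_\lambda\le\nu_i^{1-1/k}(C2^l)^{1/k}\le CK2^{-\beta i/2}.
$$
We use this for the part of $v_\lambda$ that involves $v$, and sum the other part over the whole level. This gives
$$
\mathbb E\max_{|I'|\le\nu_i}\|e_{I'}\|^2\le\frac Cn\big(vK2^{-\beta i/2}+2^l\|d\|^2\big).
$$
Summing over levels completes the proof. ∎

The test is the source of the logarithm in $\delta_n$. It lets each observation contribute up to $M$ units of evidence, at the price of multiplying the variance of the non-Gaussian part of the response by $e^M$. Limiting the influence of an observation inside an exponential moment follows Catoni [4]. Calibrating with the known law of $X$ is the model-X idea of [3], in the form used in [12]. The lemma holds for any $\mathbb P$.

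**Lemma 4.** *Suppose we observe $n$ i.i.d. copies of $(X,Z)$, with $Z=h(X)+\zeta+w$. Here $X\sim\mathbb P$, $\zeta$ and $w\sim N(0,\sigma^2)$ are independent, $h(X)$ and $\zeta$ have mean zero, and $\|h\|^2+\mathbb E\zeta^2\le W$. Fix $g\in L^2(\mathbb P)$ with $\rho:=\|g\|>0$, and fix $\delta>0$, $M\ge1$ and $\alpha\in(0,1]$. There is a test, depending only on $(g,\delta,M,\alpha,\mathbb P)$, with the following properties.*

*(i) If $h=0$, it rejects with probability at most $\alpha$.*

*(ii) If*
$$
\|g1_{\{g^2>\rho^2/\delta\}}\|^2\le\frac{\rho^2}2,\qquad\|h-g\|^2\le\frac{\rho^2}{32},\qquad M\delta(\sigma^2+We^M)\le\rho^2,\tag{12}
$$
*then it fails to reject with probability at most $1792/(n\delta)+\alpha^{-1}e^{-nM\delta/96}$.*

*Proof.* Let $\bar g=g1_{\{g^2\le\rho^2/\delta\}}$ and $\vartheta=M\delta/(6\rho^2)$. Define
$$
\varphi(x,z)=\min\{\vartheta\bar g(x)z,\,M\}-\tfrac14\vartheta\bar g^2(x),
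$$
$$
T=\sum_i\varphi(X_i,Z_i),\qquad\Omega=\prod_i\int e^{\varphi(x,Z_i)}\,d\mathbb P(x).
$$
Reject when $e^T\ge\Omega/\alpha$. If $h=0$, then $\mathbb E[e^T\mid Z_1,\dots,Z_n]=\Omega$, and Markov's inequality proves (i).

Now assume (12). We first show that $\mathbb E\Omega\le1$. Write $Z=w+\zeta'$, where $\zeta'$ has mean zero and variance at most $W$. For real $u$,
$$
e^{\min(uZ,M)}\le e^{uw}e^{\min(u\zeta',M)}+e^M1\{u\zeta'>M\}.
$$
We have $e^x\le1+x+x^2e^M/2$ for $x\le M$, and $\Pr(u\zeta'>M)\le u^2W$. Therefore
$$
\mathbb Ee^{\min(uZ,M)}\le e^{u^2\sigma^2/2}\big(1+\tfrac32u^2We^M\big)\le\exp\big\{\tfrac32u^2(\sigma^2+We^M)\big\}.
$$
For $u=\vartheta\bar g(x)$, the last condition in (12) bounds this by $\exp(\vartheta\bar g^2(x)/4)$. So $\mathbb Ee^{\varphi(x,Z)}\le1$ for each fixed $x$, and $\mathbb E\Omega\le1$.

Next we bound $T$ from below. The first two conditions give $\|\bar g\|^2\ge\rho^2/2$ and $\|h\|^2\le2\rho^2$, and
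$$
\langle\bar g,h\rangle\ge\|\bar g\|^2-\|\bar g\|\,\|h-g\|\ge\tfrac34\|\bar g\|^2.
$$
The third gives $\sigma^2+W\le\rho^2/\delta$. Hence
$$
\mathbb E(\vartheta\bar g(X)Z)^2\le\vartheta^2\Big(\frac{\rho^2}\delta\|h\|^2+\rho^2(\sigma^2+W)\Big)\le\frac{3\vartheta^2\rho^4}{\delta}=\frac{M^2\delta}{12}.
$$
Using $\min(x,M)\ge x-x^2/(4M)$ and $\mathbb E\bar g^4(X)\le\rho^4/\delta$, we obtain
$$
\mathbb E\varphi(X,Z)\ge\frac{\vartheta\|\bar g\|^2}2-\frac{M\delta}{48}\ge\frac{M\delta}{48},\qquad \mathbb E\varphi^2(X,Z)\le\frac{7M^2\delta}{36}.
$$
By Chebyshev's inequality, $\Pr(T<nM\delta/96)\le1792/(n\delta)$. By Markov's inequality, $\Pr(\Omega>\alpha e^{nM\delta/96})\le\alpha^{-1}e^{-nM\delta/96}$. Outside these two events the test rejects. ∎

### 4.4 The upper bound in Theorem 2

We refit residuals on fresh samples of doubling size, as in multilevel Monte Carlo approximation [15]. Each step enlarges the support and then prunes it, as in greedy sparse recovery [17].

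**Lemma 5.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $n\ge C_\eta sL$ and $\tilde f\in\mathcal F_0(s)$ is fixed, then from $2n$ observations one can construct $\hat f\in\mathcal F_0(s)$ with*
$$
\mathbb E\|\hat f-f^*\|^2\le C_\eta\,s\,r_n+\eta\|\tilde f-f^*\|^2.
$$

*Proof.* Let $\tilde f$ have components $\tilde h_j$ and support $\tilde S$. Put $d_j=h_j^*-\tilde h_j$ and $W=\|\tilde f-f^*\|^2=\sum_j\|d_j\|^2$. For each $j$, the residual can be written as
$$
Z=y-\tilde f(X)=d_j(X_j)+\sum_{k\ne j}d_k(X_k)+w .
$$
The middle sum has mean zero and is independent of $X_j$. Below, constants written $C$ do not depend on $\eta$.

*Estimation.* Take $C_\eta$ large enough that $\eta n/s\ge1$. Let $K$ and $B$ be the largest powers of two not exceeding, respectively,
$$
\max\big\{1,\ \min\big((n/\sigma^2)^{1/(2m+1)},\ \eta n/s\big)\big\}\qquad\text{and}\qquad\eta n .
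$$
Apply Lemma 3 to each coordinate, with the first $n$ observations and $v=\sigma^2+W$. Since $n^{-2\beta}\le r_n$ and $K\sigma^2/n\le r_n$, the estimates $g_j\in\mathcal H$ satisfy
$$
\mathbb E\|g_j-h_j^*\|^2\le C_\eta r_n+C\eta\big(W/s+\|d_j\|^2\big).\tag{13}
$$

*Testing.* For each $j\notin\tilde S$ we have $d_j=h_j^*$. Apply Lemma 4 to this coordinate, with the other $n$ observations, $g=g_j$ and
$$
\alpha=\frac sp,\qquad M=\min\Big\{L,\ \frac12\log\frac n{sL}\Big\},\qquad\delta=\frac{AL}{nM}.
$$
If $g_j=0$, do not reject. We have $M\ge1$, $n\delta\ge A$ and $\alpha^{-1}\le e^L$. So we can choose $A=A(\eta)$ such that the bound in Lemma 4(ii) is at most $\eta$. Also $\delta\le2A\delta_n$ and, for large $C_\eta$,
$$
M\delta(\sigma^2+We^M)\le\frac{A\sigma^2L}n+A\frac Ws\sqrt{\frac{sL}n}\le Ar_n+\frac{\eta W}s .
$$

Suppose that (12) fails. If its first condition fails, then $\|g_j\|^2\le C\delta^{2\mu}\le C_\eta r_n$ by Lemma 2. If the second fails, then $\|g_j\|^2\le32\|g_j-h_j^*\|^2$. If the third fails, then $\|g_j\|^2\le Ar_n+\eta W/s$. We also have $\|h_j^*\|^2\le2\|g_j\|^2+2\|g_j-h_j^*\|^2$. So, whether or not (12) holds, and also when $g_j=0$,
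$$
\|h_j^*\|^2\Pr(j\text{ not rejected}\mid g_j)\le\eta\|h_j^*\|^2+66\|g_j-h_j^*\|^2+C_\eta r_n+2\eta W/s.\tag{14}
$$

*Assembly.* Let $\bar f$ be the sum of the $g_j(x_j)$ over $\tilde S$ and the rejected coordinates. Then
$$
\|\bar f-f^*\|^2\le\sum_{j\in S\cup\tilde S}\|g_j-h_j^*\|^2+\sum_{j\notin S\cup\tilde S}\|g_j\|^21\{j\text{ rejected}\}+\sum_{j\in S\setminus\tilde S}\|h_j^*\|^21\{j\text{ not rejected}\}.
$$
Each sum has expectation at most $C_\eta sr_n+C\eta W$:

- The first has at most $2s$ terms, each bounded by (13).
- In the second, $d_j=0$, and the rejection probability given $g_j$ is at most $s/p$. So (13) applies again.
- For the third, use (14), (13) and $\sum_{j\in S\setminus\tilde S}\|h_j^*\|^2\le W$.

Let $\hat f$ keep the $s$ components of $\bar f$ of largest norm. It is a best $s$-sparse approximation to $\bar f$, so $\|\hat f-f^*\|\le2\|\bar f-f^*\|$. Rescaling $\eta$ gives the claim. ∎

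The iteration needs a starting point, which we obtain by a small-ball argument in the spirit of [16].

**Lemma 6.** *Let $\Delta=\sigma^2+sL^{-2m}+s^{1-2\mu}+1$. From $n_0\ge CsL$ observations one can construct $\tilde f\in\mathcal F_0(s)$ with $\mathbb E\|\tilde f-f^*\|^2\le C\Delta$.*

*Proof.* Let $f\in\mathcal F_0(s)$, and write $u=f^*-f=\sum_ju_j$. There are at most $2s$ non-zero terms, each in $2\mathcal H$. Suppose that $\rho^2:=\|u\|^2\ge C_1\Delta$, where $C_1\ge2^{28}$ is a large constant.

The set $\{|u_j|>\rho\}$ has probability at most $t_j=\|u_j\|^2/\rho^2$. Since $\sum_jt_j=1$, we have $\sum_jt_j^{2\mu}\le\max\{1,(2s)^{1-2\mu}\}\le2\Delta$. Let $R=\sum_ju_j^2(X_j)1\{|u_j(X_j)|\le\rho\}$. Lemma 2 and independence give
$$
\mathbb ER\ge\tfrac34\rho^2-C\Delta\ge\rho^2/4,\qquad\mathbb ER^2\le2\rho^4 .
$$
By Hölder's inequality, $\mathbb E\sqrt R\ge(\mathbb ER)^{3/2}(\mathbb ER^2)^{-1/2}\ge\rho/(8\sqrt2)$. Symmetrization and Khintchine's inequality then give $\mathbb E|u(X)|\ge\mathbb E\sqrt R/(2\sqrt2)\ge\rho/32$.

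Thus $\mathbb E|u(X)+w|\ge\rho/32$ and $\mathbb E(u(X)+w)^2\le2\rho^2$. By the Paley–Zygmund inequality, $\Pr(|u(X)+w|>\rho/64)\ge2^{-13}$. Consequently,
$$
\pi(f):=\Pr\big(|y-f(X)|>2^8\sqrt\Delta\big)\ge2^{-13}\qquad\text{whenever }\|f-f^*\|^2\ge C_1\Delta .
$$

Combine an $L^{-m}$-covering of $\mathcal H$ with all choices of support. This gives a $\sqrt sL^{-m}$-covering $\mathcal N\subset\mathcal F_0(s)$ with $\log|\mathcal N|\le CsL$. Its element $f^\circ$ nearest to $f^*$ has $\mathbb E(y-f^\circ(X))^2\le\Delta$, so $\pi(f^\circ)\le2^{-16}$.

Let $\tilde f$ minimize the empirical version of $\pi$ over $\mathcal N$. By Hoeffding's inequality and a union bound, if $n_0\ge CsL$ then all the empirical values are within $2^{-15}$ of their means, with probability at least $1-2e^{-s}$. On this event, $\|\tilde f-f^*\|^2<C_1\Delta$. The loss never exceeds $Cs$, so the complement contributes at most $Cse^{-s}\le C\Delta$. ∎

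*Proof of the upper bound in Theorem 2.* By (9), there is $A_0\ge1$, depending only on $(m,\mu)$, such that
$$
r_{n'}\le A_0r_{n''}\qquad\text{whenever }e^2sL\le n'\le n''\le8n'.
$$
Let $D=\max(2,2m/\kappa)$ and $\eta=\min\{1/(2A_0),2^{-D}\}$. Constants may now depend on $\kappa$. Put $n_0=\lceil C_*sL\rceil$, with $C_*\ge e^2$ large enough for Lemmas 5 and 6, and take $C_0=8C_*$. Let $n_k=2^kn_0$, and let $T\ge0$ be the largest integer with $4n_T\le n$. Then $n_T>n/8$.

Apply Lemma 6 to $n_0$ observations. Then, for $k=1,\dots,T$, apply Lemma 5 to the current estimate and $2n_k$ fresh observations. This uses fewer than $4n_T\le n$ observations. The successive risks satisfy
$$
e_0\le C\Delta\le C(sr_{n_0}+1),\qquad e_k\le C_\eta sr_{n_k}+\eta e_{k-1}.
$$
The bound on $\Delta$ holds because $n_0\asymp sL$ and $\delta_{n_0}\ge c/s$. Since $\eta A_0\le1/2$ and $\eta^T\le(n_0/n_T)^D$, iteration gives
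$$
e_T\le Csr_n+Cx^D,\qquad x:=sL/n\le1 .
$$
The last term is at most $Csr_n$ in each case of the theorem:

- In case (i), $2\mu<1$, so $s\delta_n^{2\mu}\ge s\delta_n\ge x/\log(1/x)\ge x^2$.
- In case (ii), $s\sigma^2L/n\ge\kappa^2x$.
- In case (iii), $x\le(s/n)^\kappa$, so $x^D\le(s/n)^{2m}$.

Finally, the zero estimator has risk at most $Cs$. Hence $\mathfrak M\le Cs\min(1,r_n)$. ∎

## 5 Discussion

An active coordinate in a sparse additive model can go undetected for two reasons. Its component may be weak relative to the noise, which costs $\sigma^2L/n$. Or its component may be seen at too few design points, which costs $\delta_n^{2\mu}$. The classical bound accounts for the first reason, and Theorem 1 accounts for both. The second cost is not determined by the order of the metric entropy, because classes with the same $m$ and different $q$ have entropies of the same order but different values of $\mu$.

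Several questions remain. Theorem 2 does not cover classes with $m\ge1/q$ when both $\sigma\to0$ and $L=(n/s)^{1-o(1)}$. Nor does it cover $n<C_0sL$, where Corollary 1 already shows that the risk is at least $c\min(s,\sigma^2)$. Our estimator uses $s$, $\sigma$, $\mathcal H$ and the covariate distribution, and its initial step searches over subsets. It would be useful to attain the same rate adaptively and efficiently, and to find matching upper bounds beyond the Besov scale.

## References

[1] M. Aldridge, O. Johnson, and J. Scarlett. Group testing: an information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15, 2019.

[2] L. Birgé and P. Massart. An adaptive compression algorithm in Besov spaces. *Constructive Approximation*, 16, 2000.

[3] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

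[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 2012.

[5] A. Cohen, I. Daubechies, and P. Vial. Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, 1, 1993.

[6] A. Dalalyan, Y. Ingster, and A. B. Tsybakov. Statistical inference in compound functional models. *Probability Theory and Related Fields*, 158, 2014.

[7] R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.

[8] D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

[9] B. Ferrere, F. Gamboa, and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

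[11] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[12] P. Grünwald, A. Henzi, and T. Lardy. Anytime-valid tests of conditional independence under model-X. *Journal of the American Statistical Association*, 119, 2024.

[13] S. Heinrich. Randomized approximation of Sobolev embeddings, II. *Journal of Complexity*, 25, 2009.

[14] V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Annals of Statistics*, 38, 2010.

[15] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49, 2019.

[16] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

[17] D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26, 2009.

[18] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

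[19] G. Raskutti, M. J. Wainwright, and B. Yu. Lower bounds on minimax rates for nonparametric regression with additive sparsity and smoothness. In *Advances in Neural Information Processing Systems*, 2009.

[20] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, 13, 2012.

[21] Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Annals of Statistics*, 47, 2019.

[22] W. Wang, M. J. Wainwright, and K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. *IEEE Transactions on Information Theory*, 56, 2010.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

[24] Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics*, 43, 2015.

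[25] M. Yuan and D.-X. Zhou. Minimax optimal rates of estimation in high dimensional additive models. *Annals of Statistics*, 44, 2016.
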